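# Asymptotically Optimal Packet Sizes for Sequence-Based Control and Estimation with Linear Sensor Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Gaussian plant that is controlled by input sequences over a lossy network and observed by several sensors that receive no acknowledgments. We determine how fast the optimal quadratic cost approaches the cost with complete measurement histories as the sensor packets grow. The sensors use linear algorithms, their losses are independent, and their delays are bounded. The system satisfies nondegeneracy and stabilizability assumptions. Bounded packets attain the complete-history cost if and only if all cross-spectra between sensors vanish. Otherwise, $\Theta(\log(1/\varepsilon))$ real numbers per packet are necessary and sufficient for an excess cost of $\varepsilon$ per step. If each sensor observes all exponentially unstable modes, the optimal packet size of sensor $i$ is $\kappa_i\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$, and we give a formula for $\kappa_i$.

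## 1 Introduction

A control loop that runs over a packet network can protect itself against losses by putting more into each packet. The controller can send inputs for future steps, and a sensor can repeat past measurements. The best a sensor can do is to send its complete history every time. This paper asks how much performance is lost when it may send only $d$ numbers.

Fischer, Reinhardt and Hanebeck [1] extended the separation theorem for sequence-based control [2] to several sensors. To compress the histories, they adapted the Hypothesizing Distributed Kalman Filter (HKF) to control inputs that the sensors do not know. Their estimate is unbiased, and it is optimal when a hypothesis about the available sensors holds at all times. They note that it does not equal the central Kalman filter in all cases.

Related work falls into three groups. The first gives exact summaries of bounded size. These exist for one sensor [3], for two sensors with acknowledgments [4], and when the contributions of all sensors reach the fusion center [5, 6]. The second group sends linear combinations of measurements to improve accuracy or stability [7, 8]. The third concerns fundamental limits. Gupta, Martins and Baras [4] characterized stabilizability with two sensors. Closest to our question, Chiuso and Schenato [9] showed that the complete-history estimator, which they call the infinite bandwidth filter, cannot in general be reproduced with limited bandwidth. We know of no earlier result that determines how fast the optimal gap closes with the packet size.

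Theorem 4.1 answers this question for linear sensor algorithms, under assumptions (A1)–(A3) below and without any hypothesis about which packets arrive. It identifies the systems for which bounded packets are exact, and shows that the gap is exponential in the packet size for all others. If every sensor observes the exponentially unstable modes, it gives the exponent and determines the gap up to polynomial factors. This covers every plant with spectral radius at most one that satisfies (A1)–(A3). Without that additional condition, we obtain the order of the packet size but not its constant.

Our sensors send Gaussian random projections of their histories, shaped by the weights of the complete-history filter. Two parts of the analysis are borrowed. The error estimate for one projection comes from randomized low-rank approximation [10, 11]. The recovery of old data is an information-debt argument from streaming codes [12]. The new steps are a two-sided reduction of the control problem to an eigenvalue problem, and the solution of that problem.

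Sec. 2 states the problem, and Sec. 3 reduces it to estimation. Sec. 4 contains the main theorem, the sensor algorithm and examples. Sec. 5 concludes, and the appendix proves the eigenvalue bounds.

## 2 Problem Formulation

The plant and its $M\ge2$ sensors obey
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y^i_k=C_ix_k+v^i_k,$$
with $x_k\in\mathbb R^n$ and $y_k^i\in\mathbb R^{q_i}$. Measurements start at $k=1$. The noises are independent, white, zero-mean and Gaussian, with covariances $\Xi$ and $\Theta_i\succ0$. The initial state is Gaussian, independent of them, with covariance $\bar P_0$.

The controller-actuator channel is that of [1, 2]. At time $k$, the controller sends a sequence $U_k$ of inputs of fixed length. The actuator applies the matching entry of the newest sequence it holds, or a default input. As in [2], the age $\theta_k$ of that sequence is a finite homogeneous Markov chain. We assume that its distribution converges. Acknowledgments reveal $\theta_{k-1}$ to the controller by time $k$.

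A *linear sensor algorithm of size* $d=(d_1,\dots,d_M)$ lets sensor $i$ send at time $t$ the time-stamped packet
$$Z^i_t=G^i_t\,y^i_{1:t}\in\mathbb R^{d_i}.$$
The matrices $G_t^i$ are arbitrary, deterministic and known to the controller. Windows of raw measurements, local Kalman filters and the HKF are all of this form, up to known offsets. Some restriction is needed, since a single real number can encode a whole history.

Each packet of sensor $i$ is lost with probability $p_i\in(0,1)$. Otherwise it arrives after a random delay of at most $D$ steps. The fates of the individual packets, the chain $\theta$ and the Gaussian variables are mutually independent. The sensors receive no acknowledgments.

The controller's information $\mathcal I_k$ consists of the packets received so far, $U_{0:k-1}$ and $\theta_{0:k-1}$. It chooses square-integrable functions $U_k$ of $\mathcal I_k$ to minimize
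$$\mathrm E\Big\{x_K^\top Qx_K+\sum_{k<K}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)\Big\},\qquad Q\succeq0,\quad R\succ0 .$$
The benchmark is the *complete-history* algorithm $Z_t^i=y^i_{1:t}$. No sensor algorithm, linear or not, does better, because the controller can compute any other packet from this one. Let $\mathcal E_K$ be the optimal cost of a given algorithm minus that of the benchmark. We study
$$\Delta(d)=\limsup_{K\to\infty}\frac1K\,\inf\mathcal E_K ,$$
where the infimum is over all linear sensor algorithms of size $d$.

We make three standing assumptions. The first two are as follows, and (A3), which concerns the controller, is stated in Sec. 3.

**(A1)** $A$ is invertible, $(A,\Xi)$ is controllable, and the plant is detectable from all sensors together.

**(A2)** With complete histories, the controller's mean-squared estimation error is bounded in time.

The exact constant needs one more condition, which is assumed only where stated.

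**(U)** For every $i$, the pair $(A,C_i)$ has no unobservable eigenvalue of modulus greater than one.

We write $[M]=\{1,\dots,M\}$, $|x|_V^2=x^\top Vx$, and $\rho(\cdot)$ for the spectral radius. Positive constants $c,c'$ and polynomial bounds $\operatorname{poly}(\cdot)$ depend only on the plant, the cost and the network. They may change from line to line.

## 3 Optimal Control Law

Let $\xi_k$ collect $x_k$, the transmitted inputs that can still be applied, and the default input. Given $\theta_k$, the input $u_k$ is linear in $(\xi_k,U_k)$, and
$$\xi_{k+1}=\tilde A(\theta_k)\xi_k+\tilde B(\theta_k)U_k+(w_k,0).$$
Put $V_K=\operatorname{diag}(Q,0)$. Define matrices $V_k\succeq0$, $\tilde R_k\succeq0$ and $L_k$, all functions of $\theta_{k-1}$, by completing the square:
$$\mathrm E\big\{|x|_Q^2+|u|_R^2+|\tilde A\xi+\tilde BU|^2_{V_{k+1}}\,\big|\,\theta_{k-1}\big\}=|\xi|^2_{V_k}+|U-L_k\xi|^2_{\tilde R_k}.\tag{1}$$
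Let $\Gamma_k$ be the expectation of the $x$-block of $L_k^\top\tilde R_kL_k$.

The *free system* has zero inputs, zero initial mean and the same network. Let $\hat x_k$ be the conditional mean of its state given the received packets, and let $\hat x_k^{\rm full}$ be the same quantity for complete histories. The first part of the next theorem is due to [1, 2]. We give the proof because we need the second part.

**Theorem 3.1.** *For every linear sensor algorithm,*

1. *the law $U_k=L_k\,\mathrm E\{\xi_k\mid\mathcal I_k\}$ is optimal;*
2. *$\mathcal E_K=\sum_{k<K}\mathrm E\,|\hat x^{\rm full}_k-\hat x_k|^2_{\Gamma_k}$.*

*Proof.* The controller knows the applied inputs, so it can convert each packet into the packet of the free system and back. By induction, $\mathcal I_k$ is equivalent to the received free packets together with $\theta_{0:k-1}$. The estimation error $e_k$ is therefore that of the free system. It does not depend on the control law and is independent of $\theta$.

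Summing (1) shows that the cost is a constant plus
$$\sum_{k<K}\mathrm E\,|U_k-L_k\xi_k|^2_{\tilde R_k}=\sum_{k<K}\Big(\mathrm E\,\big|U_k-L_k\mathrm E\{\xi_k\mid\mathcal I_k\}\big|^2_{\tilde R_k}+\mathrm E\,|e_k|^2_{\Gamma_k}\Big).$$
This proves part 1. The constant does not depend on the sensor algorithm. Since $e_k$ is the orthogonal sum of the complete-history error and $\hat x_k^{\rm full}-\hat x_k$, part 2 follows. ∎

Let $X_k(\theta)$ be the $x$-block of $V_k(\theta)$. It gives the optimal noise-free state-feedback cost from $\xi_k=(x,0)$. It is nondecreasing in $K-k$, because the stage cost dominates the terminal cost. Setting $\xi=(x,0)$ and $U=0$ in (1) gives
$$\Gamma_k=Q+A^\top\mathrm E\{X_{k+1}\}A-\mathrm E\{X_k\}.$$
If the $X_k(\theta)$ are bounded, then $\Gamma_k$ is bounded and converges to a matrix $\Gamma$ as $k$ and $K-k$ tend to infinity.

**(A3)** The matrices $X_k(\theta)$ are bounded uniformly in the horizon, and $(A,\Gamma)$ is observable.

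The first condition is a stabilizability requirement on the actuator channel. The second says that the optimal controller ignores no mode, and it is used only for lower bounds.

We can now remove the weights and the delays. Let $\delta_t$ denote $\hat x_t^{\rm full}-\hat x_t$ in the network with the same losses but no delays.

**Lemma 3.1.** *There are $c,c',t_0$, independent of $K$ and of the linear sensor algorithm, such that*
$$c\sum_{t=t_0}^{K-t_0}\mathrm E|\delta_t|^2\le\mathcal E_K\le c'\sum_{t<K}\mathrm E|\delta_t|^2 .$$

*Proof.* The estimates at time $k$ depend on the network only through the set of received packets. Delays change the law of at most $MD$ of the independent reception indicators. The law of this set thus has a bounded density with respect to its delay-free law. This gives the upper bound.

For the lower bound, let $k=t+D+l$ with $0\le l<n$. With probability bounded below, and independently of $\delta_t$, all packets sent at times $t+1,\dots,k$ are lost. On this event, $\hat x_k^{\rm full}-\hat x_k=A^{D+l}\delta_t$. By (A1) and (A3),
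$$\sum_{l<n}(A^{D+l})^\top\Gamma_{t+D+l}\,A^{D+l}\succeq cI$$
when $t$ and $K-t$ are large. Sum over $t$, noting that each $k$ occurs at most $n$ times. ∎

From now on, all signals are those of the free system, and there are no delays.

## 4 Optimal Estimator

### 4.1 Weights of the Complete-History Filter

At time $t$, let $a_l$ be the age of the newest received packet of sensor $l$. We add empty packets at times $\le0$, so that the age vector has the law
$$\Pr(a)=\prod_l(1-p_l)p_l^{a_l}$$
for every $t$. With complete histories, the measurements of age $j$ are available from the sensors in $S(j)=\{l:a_l\le j\}$. For $S\subseteq[M]$, put
$$J_S=\sum_{l\in S}C_l^\top\Theta_l^{-1}C_l,\qquad \pi_S=\prod_{l\notin S}p_l,$$
$$\mathcal R_S(P)=(I+\Pi J_S)^{-1}\Pi,\qquad\text{where }\Pi=APA^\top+\Xi .$$
Indexed by age, the filter covariances satisfy $P_j=\mathcal R_{S(j)}(P_{j+1})$ with $P_t=\bar P_0$.

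We use two standard facts [13]. First, under (A1), the iterates of $\mathcal R_{[M]}$ converge from any $P\succeq0$ to a fixed point $P_*\succ0$. Second, $\mathcal R_S(P)$ is the smallest error covariance over all filter gains. It is therefore increasing in $P$, decreasing in $S$, and satisfies $\mathcal R_S(\lambda P)\preceq\lambda\mathcal R_S(P)$ for $\lambda\ge1$. The *stationary* covariances obey the same recursion, with $P_j=P_*$ for $j\ge a_{\max}=\max_l a_l$.

Fix $z_0\in\mathbb R^n$. Unrolling the Kalman filter gives
$$z_0^\top\hat x_t^{\rm full}=\sum_l\sum_{j<t}(f^l_j)^\top y^l_{t-j},\qquad f_j^l=\mathbf 1_{\{l\in S(j)\}}\,\Theta_l^{-1}C_lg_j,\qquad g_j=P_jz_j,$$
where
$$z_{j+1}=A^\top(z_j-J_{S(j)}g_j),\qquad g_j=Ag_{j+1}+\Xi(z_j-J_{S(j)}g_j).\tag{2}$$
The second equation follows from $P_j=(AP_{j+1}A^\top+\Xi)(I-J_{S(j)}P_j)$. Thus $(z_j,g_j)$ is mapped to $(z_{j+1},g_{j+1})$ by the invertible matrix $H_{S(j)}$, where
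$$H_S=\begin{pmatrix}A^\top&-A^\top J_S\\-A^{-1}\Xi&A^{-1}(I+\Xi J_S)\end{pmatrix}.$$

Let $W_N^{i,t}(a)$ be the matrix that maps $z_0$ to $(f^i_{a_i},\dots,f^i_{a_i+N-1})$, with $f^i_j=0$ for $j\ge t$. It contains the weights of the last $N$ measurements covered by the newest packet of sensor $i$. Let $W^i_N(a)$ be its stationary version, and put
$$\mathcal K^i_N=\mathrm E\{W_N^i(W_N^i)^\top\}.$$
Let $\tau_i(N,m)$ be the sum of all but the $m$ largest eigenvalues of $\mathcal K^i_N$. Equivalently, it is the minimum of $\mathrm E\|(I-\Pi)W^i_N\|_F^2$ over orthogonal projections $\Pi$ of rank at most $m$.

**Lemma 4.1.** *The numbers $\mathrm E\|W_N^{i,t}\|_F^2$ and $\tau_i(N,m)$ are uniformly bounded. For fixed $N$, we have $\mathrm E\{W_N^{i,t}(W_N^{i,t})^\top\}\to\mathcal K_N^i$ as $t\to\infty$.*

*Proof.* Write $P_0^t(a)$ and $P_0(a)$ for the finite-time and stationary covariances at age zero. For fixed $a$, covariances and weights converge to their stationary versions. By (A2) and Fatou's lemma, $\mathrm E\operatorname{tr}P_0(a)<\infty$.

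Choose $\lambda\ge1$ with $\bar P_0\preceq\lambda P_*$. Stationary covariances dominate $P_*$, so $P_0^t(a)\preceq\lambda P_0(a)$. The noise $v^i$ contributes an independent term to the estimation error, and hence
$$\lambda_{\min}(\Theta_i)\|W_N^{i,t}(a)\|_F^2\le\operatorname{tr}P_0^t(a)\le\lambda\operatorname{tr}P_0(a).$$
The claims follow by dominated convergence. ∎

### 4.2 Coupling Rates

While $S(j)$ is constant, the weights follow a fixed linear recursion. They depart from it at ages where another sensor joins. Sensor $i$ does not know these ages, so its packet must cover all the likely departures. We now describe them.

Let $\sigma$ be the shift, $(\sigma f)_j=f_{j+1}$. We identify a finitely supported sequence with the Laurent polynomial $\sum_jf_js^{-j}$, so that $\sigma$ acts as multiplication by $s$. Put
$$\chi(s)=\prod_{S\subseteq[M]}\det(sI-H_S).$$
By the Cayley–Hamilton theorem, $(\chi(\sigma)g)_j=0$ whenever $S(\cdot)$ is constant on $[j,j+\deg\chi)$.

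Let $Y_S$ be the minimal positive semidefinite solution of
$$Y=J_S+A^\top Y(I+\Xi Y)^{-1}A,$$
and put $F_S=(I+\Xi Y_S)^{-1}A$ and $\Lambda_S=Y_S-J_S\succeq0$. By standard LQ theory [14], $Y_S$ exists, vanishes on the subspace unobservable from $S$, and is stabilizing on the quotient. Thus $F_S$ is invertible, and each of its eigenvalues is either unobservable from $S$ or lies in the open unit disc. In particular, $F_\emptyset=A$ and $\Lambda_\emptyset=0$.

Suppose $S(j)=S$, and put $m_j=z_j-J_Sg_j$. The second equation in (2) gives
$$(I+Y_S\Xi)m_j=z_j+\Lambda_Sg_j-Y_SAg_{j+1}.$$
Since $z_{j+1}=A^\top m_j$, we obtain
$$z_{j+1}+\Lambda_Sg_{j+1}=F_S^\top(z_j+\Lambda_Sg_j).\tag{3}$$
If the plant is detectable from $S$, then (3) with constant $P_j$ shows that the eigenvalues of $F_S$ are the poles of the steady-state Kalman filter for $S$.

Fix a sensor $i$, a set $S$ with $i\in S\ne[M]$, integers $b_l\ge0$ for $l\notin S$, and $\omega\in\mathbb R^n$. Give the sensors in $S$ the age $-\infty$ and the others the ages $b_l$. Using the stationary covariances, let $(z_j,g_j)_{j\in\mathbb Z}$ be the solution of (2) with
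$$g_j=P_jz_j,\qquad z_0=(I+\Lambda_SP_0)^{-1}\omega .\tag{4}$$
Its *kernel* is
$$\psi(S,b,\omega)=\chi(\sigma)\,\Theta_i^{-1}C_ig .$$
It is linear in $\omega$ and supported in $(-\deg\chi,\max_lb_l)$. We regard it as a vector in $\mathbb R(s)^{q_i}$, where $\mathbb R(s)$ is the field of rational functions.

Define
$$\Phi(s)=(I-sA)^{-1}\Xi(I-s^{-1}A^\top)^{-1},\qquad r_i=\operatorname{rank}_{\mathbb R(s)}\big[\,C_i\Phi C_l^\top\,\big]_{l\ne i},$$
with the blocks placed side by side. For a stable plant, these blocks are the cross-spectra of the measurements, and we use that name in general. Sensor $i$ is *coupled* if $r_i>0$.

**Lemma 4.2.** *The kernels of sensor $i$ span a space of dimension $r_i$ over $\mathbb R(s)$.*

*Proof.* Equations (2) can be written with constant coefficients:
$$(\sigma-A^\top)z=-A^\top\sum_lC_l^\top f^l,\qquad (I-\sigma A)g=\Xi A^{-\top}\sigma z .\tag{5}$$
Applying $\chi(\sigma)$ makes all sequences finitely supported. With $\psi^l=\chi(\sigma)f^l$, elimination of $z$ gives
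$$\chi(\sigma)g=-\Phi\sum_lC_l^\top\psi^l,\qquad(\Theta_i+C_i\Phi C_i^\top)\psi^i=-C_i\Phi\sum_{l\ne i}C_l^\top\psi^l .\tag{6}$$
The matrix $\Theta_i+C_i\Phi C_i^\top$ is positive definite on the unit circle away from poles, so it is invertible over $\mathbb R(s)$. The dimension is therefore at most $r_i$.

For $S=\{i\}$ and $b=0$, we have
$$\sum_{l\ne i}C_l^\top\psi^l=\chi(s)\,J_{[M]\setminus S}\,P_*(I-s^{-1}A_*)^{-1}z_0,\qquad A_*=A^\top(I-J_{[M]}P_*).$$
As $z_0$ varies, these vectors span the range of $J_{[M]\setminus S}$. This is the joint range of the $C_l^\top$ with $l\ne i$, so the dimension equals $r_i$. ∎

If $\omega$ lies in the real spectral subspace of $F_S^\top$ for the eigenvalues of modulus $\varrho$, we assign to $\psi(S,b,\omega)$ the *rate* $\pi_S\varrho^2$. For $1\le r\le r_i$, let $\mu_{i,r}$ be the largest $\mu$ such that the kernels of rate at least $\mu$ span at least $r$ dimensions over $\mathbb R(s)$. Under (U),
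$$1>\mu_{i,1}\ge\dots\ge\mu_{i,r_i}>0 .$$
With $\alpha_i=\log(1/p_i)$ and $\beta_{i,r}=\log(1/\mu_{i,r})$, we then define
$$\boxed{\;\kappa_i=\max_{1\le m\le r_i}\ \frac1{\alpha_i+\beta_{i,m}}\sum_{r=1}^{r_i}\min\Big\{1,\frac{\beta_{i,m}}{\beta_{i,r}}\Big\}\;}\tag{7}$$
and put $\kappa_i=0$ for an uncoupled sensor.

### 4.3 Optimal Packet Size

**Theorem 4.1.** *Assume (A1)–(A3), and let $\mathcal C$ be the set of coupled sensors.*

1. *If $\mathcal C$ is empty, a linear algorithm with $d_i=2nq_i$ reproduces the complete-history estimate for every pattern of losses and delays. Hence $\mathcal E_K=0$ for all $K$.*
2. *If $\mathcal C$ is not empty and all $d_i$ are sufficiently large, then*
$$\sum_{i\in\mathcal C}e^{-c'd_i}\le\Delta(d)\le\sum_{i\in\mathcal C}e^{-cd_i}.$$
3. *If in addition (U) holds, then*
$$\sum_{i\in\mathcal C}d_i^{-c'}e^{-d_i/\kappa_i}\le\Delta(d)\le\sum_{i\in\mathcal C}d_i^{\,c'}e^{-d_i/\kappa_i}.$$

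Since $\Delta$ is nonincreasing in each $d_i$, part 3 can be inverted.

**Corollary 4.1.** *Assume (A1)–(A3) and (U), and let $\varepsilon$ be small. If $\Delta(d)\le\varepsilon$, then*
$$d_i\ge\kappa_i\log(1/\varepsilon)-c'\log\log(1/\varepsilon)\quad\text{for all }i.$$
*Conversely, $\Delta(d)\le\varepsilon$ whenever $d_i\ge\kappa_i\log(1/\varepsilon)+c'\log\log(1/\varepsilon)$ for all $i$.*

The proof rests on two lemmas. The first, proved in Sec. 4.4, reduces the problem to eigenvalues.

**Lemma 4.3.** *For all $i$, $N\ge1$ and $d$,*
$$\Delta(d)\ge c\,p_i^N\tau_i(N,d_i).$$
*For every fixed $c_1>0$, if all $d_i$ are sufficiently large, then*
$$\Delta(d)\le\sum_{i\in\mathcal C}\Big(\operatorname{poly}(d_i)\sup_Np_i^N\tau_i(N,d_i-nq_i-2)+e^{-c_1d_i}\Big),$$
*where the polynomial may depend on $c_1$.*

The second, proved in Appendix A, counts the eigenvalues. Under (U), put
$$\mathcal D_i(N,T)=\sum_{r=1}^{r_i}\min\{N,\,T/\beta_{i,r}\}.$$

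**Lemma 4.4.** *Let sensor $i$ be coupled. There is a constant $c_0$ such that, for all integers $N\ge1$, $m\ge0$ and all real $T\ge0$:*

1. *$\tau_i(N,m)\ge e^{-c_0N}$ if $m\le N-c_0$;*
2. *under (U), $\tau_i(N,m)\ge e^{-T}/\operatorname{poly}(N)$ if $m\le\mathcal D_i(N,T)-c_0$;*
3. *under (U), $\tau_i(N,m)\le\operatorname{poly}(N)\,e^{-T}$ if $m\ge\mathcal D_i(N,T)+c_0$.*

*Proof of Theorem 4.1.* **Part 1.** Let sensor $i$ be uncoupled, and put $\varphi(s)=\det(I-sA)\det(sI-A^\top)$. The finite-time weights satisfy (5) for $0\le j<t$. Eliminating $z$ with adjugate matrices, and using $C_i\Phi C_l^\top=0$ for $l\ne i$, gives
$$\Big(\big[\varphi\,(\Theta_i+C_i\Phi C_i^\top)\big](\sigma)f^i\Big)_j=0\qquad(a_i\le j<t-2n).$$
The matrix in brackets is a polynomial of degree $2n$. Its leading coefficient $\pm\det(A)\,\Theta_i$ is invertible. Hence $(f^i_{a_i},\dots,f^i_{t-1})$ is an initial part of a sequence from a fixed space of dimension $2nq_i$, which does not depend on $t$ or $a$.

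The sensor sends the inner products of its history, newest measurement first, with a basis of this space. Its newest received packet then determines its contribution to $\hat x_t^{\rm full}$. This holds for every set of received packets, and whether or not the other sensors are coupled.

**Part 2.** For the lower bound, take $N=\lceil d_i+c_0\rceil$ in Lemmas 4.3 and 4.4. For the upper bound, $\tau_i(N,m)$ is bounded and vanishes for $q_iN\le m$. The supremum in Lemma 4.3 is thus $O(p_i^{d_i/q_i})$.

**Part 3.** Extend $\mathcal D_i$ to real $N\ge0$. It is monotone and positively homogeneous. On the segment $\alpha_iN+T=1$ it is piecewise linear, vanishes at both ends, and has its breakpoints at $N=1/(\alpha_i+\beta_{i,m})$. Its maximum there is therefore $\kappa_i$.

For the lower bound, scale a maximizer so that $\alpha_iN+T=(d_i+c_0)/\kappa_i$, and round $N$ up. Then $N=O(d_i)$, and Lemma 4.4 gives
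$$p_i^N\tau_i(N,d_i)\ge e^{-d_i/\kappa_i}/\operatorname{poly}(d_i).$$

For the upper bound, put $m=d_i-nq_i-2$ and $T_0=(m-c_0)/\kappa_i$. If $\alpha_iN\le T_0$, take $T=T_0-\alpha_iN$. Then $\mathcal D_i(N,T)\le m-c_0$, so
$$p_i^N\tau_i(N,m)\le\operatorname{poly}(d_i)\,e^{-T_0}.$$
If $\alpha_iN>T_0$, the same bound holds because $\tau_i$ is bounded. Now apply Lemma 4.3 with $c_1=\max_{i\in\mathcal C}1/\kappa_i$. ∎

### 4.4 Converse and Sensor Algorithm

*Proof of Lemma 4.3.* We drop the index $i$ where no confusion can arise.

**Lower bound.** Fix any linear algorithm. Restrict the rows of $G^i_{t'}$ to the last $N$ measurements, and let $\Pi_{t'}$ be the orthogonal projection onto their span. Its rank is at most $d_i$.

Condition on the ages $a$ at time $t$, and put $t'=t-a_i$. With probability $p^{N-1}$, the $N-1$ packets of sensor $i$ before $t'$ are lost. The estimate $\hat x_t$ is linear in the received packets. On this event, its weights on $y^i_{t'},\dots,y^i_{t'-N+1}$ therefore lie in the range of $\Pi_{t'}$. Keeping only the contribution of the noises in these measurements gives
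$$\mathrm E\{|\delta_t|^2\mid a\}\ge\lambda_{\min}(\Theta_i)\,p^{N-1}\,\|(I-\Pi_{t'})W_N^{i,t}(a)\|_F^2 .\tag{8}$$

Sum over $t$ and over a fixed finite set of age vectors, grouping terms with the same $t'$. On this set the weights converge uniformly. By Lemma 3.1, we obtain the claimed bound with the expectation in $\mathcal K_N^i$ restricted to the finite set. Let this set increase to all age vectors.

**The algorithm.** Uncoupled sensors use the packets from part 1 of Theorem 4.1, whose proof did not use the present lemma. For a coupled sensor, put
$$d'=d_i-nq,\qquad N_0=\lceil4c_1d_i/\alpha_i\rceil,$$
and fix $\eta>0$. Order the history with the newest measurement first. Each packet contains

- the latest $n$ measurements, and
- the inner products of the history with $d'$ zero-mean Gaussian vectors, whose covariance is the appropriate leading block of $(\mathcal K_{N_0}\oplus0)+\eta I$.

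All these vectors are drawn independently in advance and are known to the controller. We bound the error averaged over them. For each horizon, some deterministic choice does at least as well as the average.

The estimate $\hat x_t$ is the best approximation of $\hat x_t^{\rm full}$ from the received data. It therefore suffices to approximate each sensor's contribution separately, at the cost of a factor $M$. Condition on $a$, and put $t'=t-a_i$. If $t'\le0$, the contribution is zero.

**Step 1: old measurements are recovered exactly.** Put $\ell=\lfloor d'/q\rfloor$. Let $t^*$ be the last maximizer on $\{0,\dots,t'\}$ of
$$k\mapsto\ell\cdot\#\{\text{packets of this sensor received at times }1,\dots,k\}-k .$$
For each $j\le t^*$, the $j$ steps ending at $t^*$ supply at least $j/\ell$ packets, and thus at least $qj$ random equations. Each equation involves all measurements up to its own time. By Hall's theorem, the entries of $y^i_{1:t^*}$ can be matched to distinct equations received by time $t^*$ that involve them. The corresponding minor is a nonzero polynomial in coefficients that have a joint density. So $y^i_{1:t^*}$ is determined almost surely.

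Let $N=t'-t^*$ be the backlog. If $N=0$, there is no error. If $N\ge1$, fewer than $N/\ell$ of the last $N$ packets were received. Given $a$, the losses before $t'$ are still independent. For $\ell\ge2$ and $k=\lfloor N/\ell\rfloor$, a union bound gives
$$\Pr(\text{backlog}=N\mid a)\le\binom{N-1}{k}p^{N-1-k}\le p^{N-1}(e\ell/p)^{N/\ell}.\tag{9}$$
This is at most $\operatorname{poly}(d_i)\,p^N$ for $N\le N_0$. For large $d_i$, it is at most $p^{N/2-1}$ for every $N$.

**Step 2: unstable growth is removed.** Let $\phi(s)=\sum_l\phi_ls^l$ be the factor of the characteristic polynomial of $A$ that contains the roots of modulus at least one. The matrices $\phi(A)A^k$ decay exponentially, so $\sum_l\phi_ly^i_{k+l}$ has variance bounded uniformly in $k$.

Solve this relation backward in time from the latest $n$ measurements. The backward recursion has characteristic roots of modulus at most one. The vector of the last $N$ measurements is therefore a linear function of the latest $n$, plus a zero-mean residual $\tilde y$ with
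$$\operatorname{Cov}\tilde y\preceq\operatorname{poly}(N)\,I,$$
uniformly in $t'$. It remains to approximate $(W_N^{i,t})^\top\tilde y$.

For $N>N_0$, we approximate it by zero. By (9) and Lemma 4.1, these backlogs contribute at most $\operatorname{poly}(d_i)\,e^{-2c_1d_i}$ in total.

**Step 3: the residual is estimated from the newest packet.** Let $N\le N_0$ and $\Sigma=\mathcal K_N+\eta I$. By Steps 1 and 2, the controller knows $\Omega\Sigma^{1/2}\tilde y$. Here $\Omega$ is a standard Gaussian $d'\times qN$ matrix, independent of the measurements and losses.

In an eigenbasis of $\Sigma$, write $\Sigma^{1/2}\tilde y=(\zeta_1,\zeta_2)$ and $\Omega=[\Omega_1\ \Omega_2]$. The first block belongs to the $k=\min\{d'-2,qN\}$ largest eigenvalues. Estimate $\zeta_1$ by $\Omega_1^\dagger\Omega\Sigma^{1/2}\tilde y$, and estimate $\zeta_2$ by zero. The resulting error in $\tilde y$ is $\mathcal T\tilde y$, where
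$$\Sigma^{1/2}\mathcal T\tilde y=(-\Omega_1^\dagger\Omega_2\zeta_2,\ \zeta_2).$$
The mean of the inverse Wishart distribution gives $\mathrm E\|\Omega_1^\dagger\|_F^2=k/(d'-k-1)$; see [10]. Hence
$$\operatorname{tr}\big(\mathcal K_N\mathrm E\{\mathcal T\mathcal T^\top\}\big)\le\mathrm E\|\Sigma^{1/2}\mathcal T\|_F^2\le d'\big(\tau(N,d'-2)+\eta qN\big).\tag{10}$$

Given $N$, the law of $\mathcal T$ depends on neither $a$ nor $t$. Given $a$ and $N$, the mean-squared error of the sensor's contribution is at most
$$\operatorname{poly}(N)\operatorname{tr}\big(W_N^{i,t}(a)W_N^{i,t}(a)^\top\,\mathrm E\{\mathcal T\mathcal T^\top\}\big).$$
Multiply by the bound (9), which does not depend on $a$, and average over $a$. By Lemma 4.1 and (10), the upper limit as $t\to\infty$ of the contribution from backlogs $N\le N_0$ is at most
$$\operatorname{poly}(d_i)\sum_{N\le N_0}p^N\big(\tau(N,d'-2)+\eta qN\big).$$
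Apply Lemma 3.1 and let $\eta\to0$. ∎

### 4.5 Application

In two basic cases, the rates can be read off from Kalman filter poles.

**Corollary 4.2.** *Assume (A1)–(A3).*

1. *If $n=1$ and all $C_l\ne0$, then (U) holds and*
$$e^{-1/\kappa_i}=p_i\max_{i\in S\ne[M]}\pi_SF_S^2 .$$
2. *If $M=2$, $\Xi\succ0$ and both $C_l$ have rank $n$, then (U) holds, $r_1=n$ and $\mu_{1,r}=p_2|\lambda_r|^2$. Here $\lambda_1,\dots,\lambda_n$ are the poles of the local steady-state Kalman filter of sensor 1, ordered by decreasing modulus. The same holds with the sensors exchanged.*

*Proof.* In both cases, each sensor observes the whole state, so (U) holds.

In case 1, $r_i=1$. Fix $S$ with $i\in S\neq[M]$, and take $b=0$ and $\omega\ne0$. As in Lemma 4.2, $\sum_{l\notin S}C_l^\top\psi^l\ne0$. Since $\sum_{l\in S}C_l^\top\psi^l=J_S\chi(\sigma)g$, the first identity in (6) forces $\chi(\sigma)g\ne0$. So every such $S$ gives a nonzero kernel of rate $\pi_SF_S^2$.

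In case 2, only $S=\{1\}$ occurs. By (3), a kernel with $b>0$ is a shift of a kernel with $b=0$ and the same rate. By Lemma 4.2, the map $\omega\mapsto\psi(S,0,\omega)$ has rank $n$ over $\mathbb R(s)$. Every eigenvalue of $F_S$ therefore counts with its algebraic multiplicity. ∎

For example, take a scalar random walk with two sensors, $A=\Xi=C_i=\Theta_i=1$, and $p_1=p_2=p$. Then $F_{\{i\}}=(3-\sqrt5)/2$. Under (A3), the optimal excess cost with $d$ numbers per packet is
$$\Big(p\,\frac{3-\sqrt5}2\Big)^{2d}$$
up to factors polynomial in $d$.

**Remark 4.1.** Consider the two sensor algorithms discussed in [1]. The HKF has $d_i=n$. By Theorem 4.1, its excess cost per step is positive whenever a sensor is coupled, for every hypothesis fixed in advance.

For windows of $N$ raw measurements, assume (U) and let sensor $i$ be coupled. Apply (8) with length $N+c'$, where $\Pi_{t'}$ now projects onto the first $N$ measurements. Inequality (12) below, with $r=1$ and $h=N+\deg\chi$, shows that the remaining weights have mean square at least $\mu_{i,1}^N/\operatorname{poly}(N)$. The excess cost per step is thus at least $(p_i\mu_{i,1})^N/\operatorname{poly}(N)$. Raw windows therefore need asymptotically at least
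$$\frac{q_i}{\alpha_i+\beta_{i,1}}\log\frac1\varepsilon$$
numbers. By (7), this coefficient exceeds $\kappa_i$ unless $r_i=q_i$ and all rates $\mu_{i,r}$ coincide.

## 5 Conclusion

For linear sensor algorithms under (A1)–(A3), bounded packets can replace complete histories exactly when the cross-spectra between sensors vanish. Otherwise, the required packet size is logarithmic in the inverse excess cost. Under (U), its leading constant is given by (7).

The construction uses exact real arithmetic and stores the whole history at the sensor. We have not shown that the same constant is attainable with bounded memory and finite precision. The constant also remains open when some sensor misses an exponentially unstable mode.

## Appendix A: Proof of Lemma 4.4

We fix the coupled sensor $i$ and write $\mu_r,\beta_r,q$ for $\mu_{i,r},\beta_{i,r},q_i$. All covariances and weights are stationary.

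### A.1 Preliminary Bounds

Let $\vartheta$ be a fixed nonzero real polynomial of degree $k$. The map $\vartheta(\sigma):\mathbb R^{N+k}\to\mathbb R^N$ has a right inverse of norm at most $\operatorname{poly}(N)$, and hence a null space of dimension $k$. To see this, factor $\vartheta$ over $\mathbb C$. Invert each factor $\sigma-\lambda$ by forward recursion if $|\lambda|\le1$, and by backward recursion otherwise. Then take real parts. This has two consequences.

**(P1)** *If fixed vectors of Laurent polynomials are linearly independent over $\mathbb R(s)$, then their shifts by $0,\dots,N$ have a Gram matrix that is at least $I/\operatorname{poly}(N)$.*

Indeed, the adjugate of a nonsingular maximal submatrix reduces the claim to multiplication by one scalar polynomial $\vartheta$. Up to reindexing, that multiplication is the transpose of the map above.

**(P2)** *Let $\mathcal N(s)$ be a fixed nonsingular $q\times q$ polynomial matrix. For $f\in\mathbb R^{qN}$, let $\mathcal N_Nf$ list the entries $(\mathcal N(\sigma)f)_j$ with $0\le j<N-\deg\mathcal N$. There is a matrix $\mathcal M_N$ of norm at most $\operatorname{poly}(N)$ such that $I-\mathcal M_N\mathcal N_N$ has bounded rank.*

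To construct it, apply $\operatorname{adj}\mathcal N(\sigma)$, then the right inverse of $\det\mathcal N(\sigma)$, and pad with zeros. This recovers $f$ up to a bounded number of final coordinates and an element of the null space of $\det\mathcal N(\sigma)$.

Now assume (U). For $S\ne\emptyset$, some fixed filter gain gives error dynamics of spectral radius at most one. Hence $\|\mathcal R_S^h(P)\|\le\operatorname{poly}(h)(1+\|P\|)$. The set $S(j)$ changes at most $M$ times. Also, $\|(I+\Lambda P)^{-1}\|\le1+\|\Lambda\|\|P\|$ for $\Lambda,P\succeq0$. For every age vector and every $S$, it follows that
$$\|P_j\|,\ \|(I+\Lambda_SP_j)^{\pm1}\|\le\operatorname{poly}(a_{\max})\qquad(j\ge\min_la_l).\tag{11}$$

If all ages equal $h$, then $P_0\succeq A^hP_*(A^h)^\top$. Since $\mathrm E\operatorname{tr}P_0<\infty$, this implies $\pi_\emptyset\rho(A)^2<1$. Together with (U), we obtain $\gamma<1$ such that
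$$\pi_S\le\gamma,\qquad\pi_S\rho(F_S)^2\le\gamma\qquad\text{for all }S\ne[M].$$

Finally, choose kernels $\psi_r=\psi(S_r,b^r,\omega_r)$, $1\le r\le r_i$, greedily by decreasing rate so that they are independent over $\mathbb R(s)$. Then $\psi_r$ has rate $\mu_r$, and every kernel of larger rate lies in the span of $\psi_1,\dots,\psi_{r-1}$.

### A.2 Lower Bounds

We first prove part 2. For $h\ge0$, let $a^{r,h}$ give age $0$ to the sensors in $S_r$, and age $h+b^r_l$ to each other sensor $l$. Its probability is a positive constant times $\pi_{S_r}^h$.

Take the solution (4) that defines $\psi_r$, and shift it by $h$. This gives the solution for $a^{r,h}$ with initial vector $z_{-h}$. By (3) and (11),
$$z_{-h}=(I+\Lambda_{S_r}P_{-h})^{-1}(F_{S_r}^\top)^{-h}\omega_r,\qquad |z_{-h}|^2\le\operatorname{poly}(h)\,(\pi_{S_r}/\mu_r)^h .$$

Let $\chi_N$ be the finite section of $\chi(\sigma)$, as in (P2). Its norm is bounded. If
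$$\deg\chi\le h\le N-\deg\chi-\max_lb_l^r,$$
the shifted kernel $\psi_{r,h}=s^{-h}\psi_r$ fits inside this section, and $\chi_NW_N^i(a^{r,h})z_{-h}=\psi_{r,h}$. Therefore
$$\Pr(a^{r,h})\,\chi_NW^i_N(a^{r,h})W_N^i(a^{r,h})^\top\chi_N^\top\succeq\frac{\mu_r^h}{\operatorname{poly}(N)}\,\psi_{r,h}\psi_{r,h}^\top .\tag{12}$$

For fixed $r$, these age vectors are distinct. Sum (12) over the permitted $h\le T/\beta_r$, and average over $r$. This gives
$$\chi_N\mathcal K_N^i\chi_N^\top\succeq\frac{e^{-T}}{\operatorname{poly}(N)}\sum_{r,h}\psi_{r,h}\psi_{r,h}^\top .$$
The sum has at least $\mathcal D_i(N,T)-c'$ terms. By (P1), $\mathcal K_N^i$ has at least that many eigenvalues of size at least $e^{-T}/\operatorname{poly}(N)$. This proves part 2.

For part 1, use a single nonzero kernel, which exists by Lemma 4.2. Invertibility of $H_S$ gives $|z_{-h}|\le e^{c'(h+1)}$ without (U). The same argument yields at least $N-c'$ eigenvalues of size at least $e^{-c'N}$.

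### A.3 Upper Bound

Extend $\psi_1,\dots,\psi_{r_i}$ to a basis of $\mathbb R(s)^q$. Take the dual basis and clear denominators to obtain polynomial rows $n_1,\dots,n_q$. Put $\mu_r=0$ for $r>r_i$. Then $n_r$ annihilates every kernel of rate greater than $\mu_r$.

Let $\Psi_{r,j}(a)$ be the row vector that maps $z_0$ to $\big((n_r\chi)(\sigma)f^i\big)_{a_i+j}$. We claim that
$$\mathrm E|\Psi_{r,j}|^2\le\operatorname{poly}(j)\,\mu_r^j\qquad(j\ge1).\tag{13}$$

Fix $a$, and put $j^*=a_i+j$. If $j^*\ge a_{\max}$, then $\Psi_{r,j}(a)=0$ by the choice of $\chi$. Otherwise, split $[0,j^*)$ into maximal intervals $[t_{\nu-1},t_\nu)$ on which $S(\cdot)$ has a constant value $S^\nu\ne[M]$. There are at most $M$ intervals. Write $h_\nu=t_\nu-t_{\nu-1}$.

Let $\Psi^\nu$ express the same quantity as a linear function of $z_{t_\nu}$, so that $\Psi^0=\Psi_{r,j}(a)$. By (2), the last of these functionals has norm at most $c'(1+\|P_{j^*}\|)$. By (3),
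$$\Psi^{\nu-1}=\Psi^\nu\,(I+\Lambda_{S^\nu}P_{t_\nu})^{-1}\,(F_{S^\nu}^\top)^{h_\nu}\,(I+\Lambda_{S^\nu}P_{t_{\nu-1}}).\tag{14}$$
The factors containing $\Lambda_{S^\nu}$ are bounded by (11), or equal $I$ if $S^\nu=\emptyset$. For the middle factor, there are two cases.

*Case $i\in S^\nu$.* Put $b_l=a_l-t_\nu\ge0$ for $l\notin S^\nu$. By (4), the number $\Psi^\nu(I+\Lambda_{S^\nu}P_{t_\nu})^{-1}\omega$ is the entry with index $j^*-t_\nu$ of $n_r\psi(S^\nu,b,\omega)$. It vanishes on the spectral subspaces of rate greater than $\mu_r$. We may thus insert into (14) the spectral projection $\Pi_\nu$ of $F_{S^\nu}^\top$ onto the remaining subspaces. It satisfies
$$\pi_{S^\nu}^{h_\nu}\,\|\Pi_\nu(F_{S^\nu}^\top)^{h_\nu}\|^2\le\operatorname{poly}(h_\nu)\,\mu_r^{h_\nu}.$$
These intervals have total length $j$.

*Case $i\notin S^\nu$.* Here
$$\pi_{S^\nu}^{h_\nu}\,\|F_{S^\nu}^{h_\nu}\|^2\le\operatorname{poly}(h_\nu)\,\gamma^{h_\nu}.$$
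These intervals have total length $a_i$.

We have $\Pr(a)\le\prod_{0\le k<a_{\max}}\pi_{S(k)}$, and each factor with $k\ge j^*$ is at most $\gamma$. Multiplying the estimates gives
$$\Pr(a)\,|\Psi_{r,j}(a)|^2\le\operatorname{poly}(a_{\max})\,\gamma^{a_{\max}-j}\mu_r^j .$$
At most $(a_{\max}+1)^M$ age vectors have a given maximum. Summing over $a_{\max}>j$ proves (13).

Now apply (P2) to the matrix $\mathcal N$ with rows $n_r\chi$, and write
$$W_N^i=(I-\mathcal M_N\mathcal N_N)W_N^i+\mathcal M_N(\mathcal N_NW_N^i).$$
The columns of the first term lie in a fixed space of bounded dimension. The rows of $\mathcal N_NW_N^i$ are the vectors $\Psi_{r,j}$. Keep those with $j=0$, and those with $r\le r_i$ and $j\le T/\beta_r$. Together with the first term, their images under $\mathcal M_N$ lie in a deterministic space of dimension at most $\mathcal D_i(N,T)+c'$. By (13), the remaining rows contribute at most $\operatorname{poly}(N)\,e^{-T}$ in mean square. This proves part 3. ∎
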